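# Closed Faces and the Convergence of the Relaxed Cyclic Hybrid Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real uniformly smooth Banach space, let $G:E\to E$ be strongly accretive and Lipschitzian, and let $T_1,\dots,T_r:E\to E$, $r\ge2$, be nonexpansive maps with a common fixed point that satisfy Bauschke's condition. Consider the cyclic scheme $x_{n+1}=(1-\sigma)x_n+\sigma[T_{[n+1]}x_n-\delta\lambda_{n+1}G(T_{[n+1]}x_n)]$, where $\sigma\in(0,1)$, $\delta>0$, $\lambda_n\in[0,1]$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$. The convergence theorem of Chidume, Chidume, and Ali for this scheme has the additional hypothesis $\|T_{[n+1]}x_n-T_{[n]}x_n\|\to0$. We prove that this hypothesis can be removed for all such families if and only if every face of the unit ball of $E$ is closed. If some face is not closed, then the sets of parameters $\sigma$ on which the scheme can diverge are exactly the $F_\sigma$ subsets of $(0,1)$. In particular, there are two nonexpansive retractions of a $2$-uniformly smooth renorming of $\ell_2$, satisfying Bauschke's condition, for which the unrelaxed scheme converges and every relaxed scheme diverges.

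## 1. Introduction

Let $E$ be a real smooth Banach space with dual $E^*$. Its normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. For $\eta,\kappa>0$, a map $G:E\to E$ is *$\eta$-strongly accretive* and *$\kappa$-Lipschitzian* if
$$\langle Gx-Gy,j(x-y)\rangle\ge\eta\|x-y\|^2,\qquad \|Gx-Gy\|\le\kappa\|x-y\|\qquad\forall x,y\in E. \tag{1.1}$$
A $1$-Lipschitzian map is called *nonexpansive*. Given $K\subset E$, the variational inequality $\mathrm{VI}(G,K)$ asks for $x^*\in K$ such that
$$\langle Gx^*,j(y-x^*)\rangle\ge0\qquad\forall y\in K. \tag{1.2}$$
By (1.1), it has at most one solution.

Suppose that $K=\bigcap_{i=1}^r\mathrm{Fix}(T_i)\neq\emptyset$, where the maps $T_i:E\to E$ are nonexpansive. Let $[n]\in\{1,\dots,r\}$ be congruent to $n$ modulo $r$. For $x_0\in E$, $\delta>0$, and $\sigma\in(0,1]$, set
$$x_{n+1}=(1-\sigma)x_n+\sigma\big[T_{[n+1]}x_n-\delta\lambda_{n+1}G(T_{[n+1]}x_n)\big],\qquad n\ge0, \tag{1.3}$$
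where
$$\lambda_n\in[0,1],\qquad \lim\lambda_n=0,\qquad\sum\lambda_n=\infty. \tag{1.4}$$

The unrelaxed case $\sigma=1$ is the hybrid steepest descent method of Yamada [1]. He proved its convergence in Hilbert spaces under a restriction on the variation of $\{\lambda_n\}$ and the condition of Bauschke [2],
$$K=\mathrm{Fix}(T_r\cdots T_1)=\mathrm{Fix}(T_1T_r\cdots T_2)=\dots=\mathrm{Fix}(T_{r-1}\cdots T_1T_r). \tag{1.5}$$
Xu and Kim [3] gave a different condition on the variation of $\{\lambda_n\}$. For unrelaxed cyclic schemes in Banach spaces, see Chidume, Zegeye, and Shahzad [4] and Jung [5].

Chidume and Chidume [6] and Suzuki [7] found that relaxation makes (1.4) sufficient for Halpern's iteration. Chidume, Chidume, and Ali [8] carried this idea over to (1.3), with $\sigma\in(0,1)$ and small $\delta$, in $q$-uniformly smooth spaces, $q\ge2$. For a finite family, their convergence theorem [8, Theorem 3.7] assumes (1.5) and also
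$$\lim_{n\to\infty}\|T_{[n+1]}x_n-T_{[n]}x_n\|=0. \tag{1.6}$$
Condition (1.6) concerns the unknown iterates, so one would like to remove it.

In a strictly convex space, a convex combination of nonexpansive maps that have a common fixed point has no further fixed points (Bruck [9]), and the same argument applies to products of relaxed maps. Relaxed cyclic schemes have accordingly been studied under convexity assumptions on the norm; see, for example, Wang, Chen, and Du [10]. However, the spaces in [8] need not be strictly convex. Moreover, (1.5) concerns the maps $T_i$, whereas the scheme composes the maps $(1-\sigma)I+\sigma T_i$. The question is therefore whether Bauschke's condition survives relaxation.

We answer this question and determine how far [8, Theorem 3.7] can be improved. Faces are understood in the algebraic sense recalled in Section 2, so they need not be closed or exposed. For a uniformly smooth space $E$ and $r\ge2$, we prove the following.

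1. Under (1.5), hypothesis (1.6) can be removed if and only if every face of the unit ball is closed (Theorem 3.6). This covers all finite-dimensional smooth spaces, whether strictly convex or not.
2. If some face is not closed, then for every $G$ satisfying (1.1) and every $F_\sigma$ set $A\subset(0,1)$ there is a family satisfying (1.5) for which (1.3) diverges exactly when $\sigma\in A$. This holds for all $x_0$, all $\delta$, and all sequences satisfying (1.4) (Theorem 3.5). No other sets of parameters occur.

The second case arises for $2$-uniformly smooth norms arbitrarily close to the norm of $\ell_2$. Closedness of faces also characterizes, among all Banach spaces, a form of Bruck's lemma on compact convex sets (Theorem 3.9). To our knowledge, these characterizations are new. They rest on Lemmas 3.2 and 3.3, while the analysis of the iterates uses established methods from [6–8, 11, 12].

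## 2. Preliminaries

All spaces are real, and $B_E$ denotes the closed unit ball of $E$. A *face* of $B_E$ is a convex set $F\subset B_E$ such that $a,b\in F$ whenever $a,b\in B_E$, $0<t<1$, and $ta+(1-t)b\in F$. Every face other than $B_E$ lies in the unit sphere. The union of an increasing sequence of faces is a face, and strictly nested faces have strictly nested affine hulls. The smallest face containing a unit vector $u$ is
$$F(u)=\{w\in B_E:\|u-\varepsilon w\|\le1-\varepsilon\text{ for some }\varepsilon\in(0,1)\}. \tag{2.1}$$
For these facts, see [13, Section 2] and [14, Corollary 1].

For $f\in E^*$ with $\|f\|=1$, the set $P_f=\{x:f(x)=\|x\|\}$ is a closed convex cone on which the norm is additive. Write $x\preceq y$ if $y-x\in P_f$. Let $u\in P_f$ be a unit vector, $w\in B_E$, and $0<\varepsilon<1$. Applying $f$ shows that $\|u-\varepsilon w\|\le1-\varepsilon$ if and only if $f(w)=1$ and $\varepsilon w\preceq u$. Hence
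$$F(u)=\{w\in B_E:f(w)=1,\ w\preceq Mu\text{ for some }M>0\}. \tag{2.2}$$
We call $u$ *central* if one constant $M$ works for all $w\in F(u)$. Equivalently, for all sufficiently small $\varepsilon>0$,
$$F(u)=\{w\in B_E:\|u-\varepsilon w\|\le1-\varepsilon\}. \tag{2.3}$$
In that case $F(u)$ is closed.

Put
$$\rho_E(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le t\}.$$
The space is *uniformly smooth* if $\rho_E(t)/t\to0$ as $t\to0$, and *$q$-uniformly smooth*, $q>1$, if $\rho_E(t)\le ct^q$ for some $c$. If $E$ is uniformly smooth, then $E^*$ is uniformly convex and $j$ is uniformly continuous on bounded sets. Moreover, every nonempty bounded closed convex subset of $E$ has the fixed point property for nonexpansive maps (see, e.g., [15]). We also use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.4}$$

**Lemma 2.1** (see [16]). *Let $\{u_n\}$ and $\{y_n\}$ be bounded sequences in a Banach space with $u_{n+1}=(1-\beta)u_n+\beta y_n$, where $0<\beta<1$. If $\limsup(\|y_{n+1}-y_n\|-\|u_{n+1}-u_n\|)\le0$, then $y_n-u_n\to0$.*

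**Lemma 2.2** (see [17]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\limsup\beta_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (see [18]). *Let $R$ be a continuous nonnegative function on a nonempty closed subset $K$ of a Banach space. There is $p\in K$ such that $R(p')+\|p'-p\|>R(p)$ for all $p'\in K\setminus\{p\}$.*

**Lemma 2.4** (see [11]). *Let $E$ be uniformly smooth, and let $W:E\to E$ be nonexpansive with a fixed point. For $u\in E$, the solution of $z_t=tu+(1-t)Wz_t$ converges strongly, as $t\to0^+$, to a point $Qu$. The map $Q$ is a nonexpansive retraction of $E$ onto $\mathrm{Fix}(W)$.*

The following consequence is standard (compare [12]). We include its proof.

**Lemma 2.5.** *Let $E$ and $W$ be as in Lemma 2.4, and let $G$ satisfy (1.1).*

(i) *There is $t_0\in(0,1/\eta]$ such that $I-tG$ is $(1-\eta t/2)$-Lipschitzian for $0\le t\le t_0$.*

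(ii) *$\mathrm{VI}(G,\mathrm{Fix}(W))$ has a solution $z$, and $\liminf\langle Gz,j(y_n-z)\rangle\ge0$ for every bounded sequence with $y_n-Wy_n\to0$.*

*Proof.* For $x\ne y$, put $v=(x-y)/\|x-y\|$ and $g=(Gx-Gy)/\|x-y\|$. Since $\|v+tg\|\ge1+\eta t$, we have $\|v-tg\|\le1-\eta t+2\rho_E(\kappa t)$. This proves (i).

Let $z$ be the fixed point of the strict contraction $Q(I-t_0G)$, and take $u=z-t_0Gz$ in Lemma 2.4. Then $z_t\to z$ and $t(u-z_t)=(1-t)(z_t-Wz_t)$. Since $W$ is nonexpansive,
$$\langle z_t-Wz_t,j(y_n-z_t)\rangle\le\langle y_n-Wy_n,j(y_n-z_t)\rangle.$$
Thus $\limsup_n\langle u-z_t,j(y_n-z_t)\rangle\le0$. As $t\to0$, these pairings converge uniformly in $n$ to $-t_0\langle Gz,j(y_n-z)\rangle$. This gives the inequality in (ii), and constant sequences show that $z$ solves the variational inequality. □

## 3. Main results

For a family $T_1,\dots,T_r$, write
$$K=\bigcap_{i=1}^r\mathrm{Fix}(T_i),\qquad S_i=(1-\sigma)I+\sigma T_i,\qquad W_\sigma=S_r\cdots S_1.$$

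We begin with three lemmas that need no smoothness. The proof of the first enlarges a face by means of a convergent series. A related device is used for the infinite simplex in [14, Example 2].

**Lemma 3.1.** *Let $E$ be a Banach space. Every face of $B_E$ is closed if and only if there is no infinite strictly increasing sequence of faces. In that case every unit vector is central.*

*Proof.* Suppose that $F_0\subsetneq F_1\subsetneq\cdots$ are faces, and choose $z_k\in F_k\setminus F_{k-1}$. The point $\sum_{k\ge1}2^{-k}z_k$ lies in the closure of the face $\bigcup_kF_k$. It lies in no $F_m$, since otherwise $z_{m+1}\in F_m$. Hence $\bigcup_kF_k$ is not closed.

Now assume that no such sequence exists. Suppose that a unit vector $u$ is not central, and choose $f$ with $f(u)=\|f\|=1$. Select inductively $y_k\in2^{-k}F(u)$, $k\ge1$, such that
$$y_k\not\preceq ku+\sum_{l<k}y_l. \tag{3.1}$$
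This is possible because, by (2.2), the right-hand side is dominated by a multiple of $u$.

The point $v=\frac12(u+\sum_k y_k)$ is a unit vector of $P_f$, and $F(u)\subset F(v)$. The inclusion is strict, since $v\in F(u)$ would give $y_k\preceq2v\preceq ku$ for large $k$, contrary to (3.1).

We claim that $v$ is not central either. The tails $Y_k=\sum_{l\ge k}y_l$ satisfy $Y_k/\|Y_k\|\in F(v)$ and $\|Y_k\|\to0$. If $v$ were central, we would have $Y_k\preceq v$ for large $k$. Then
$$y_k\preceq Y_k\preceq2v-Y_k=u+\sum_{l<k}y_l,$$
again contrary to (3.1). Repeating the passage from $u$ to $v$ produces an infinite strictly increasing sequence of faces. This contradiction shows that every unit vector is central.

Finally, let $F\ne B_E$ be a nonempty face. Choose $u\in F$ such that $F(u)$ is maximal among the faces generated by points of $F$. For $w\in F$, the face $F((u+w)/2)$ contains $u$ and $w$, so it equals $F(u)$. Thus $F=F(u)$, which is closed by (2.3). □

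**Lemma 3.2.** *Let $E$ be a Banach space such that every face of $B_E$ is closed. Let $C\subset E$ be a closed convex set whose nonempty bounded closed convex subsets have the fixed point property for nonexpansive maps. Let $T_1,\dots,T_r:C\to C$ be nonexpansive, with $K=\mathrm{Fix}(T_r\cdots T_1)\ne\emptyset$. Then*
$$\mathrm{Fix}(W_\sigma)=\mathrm{Fix}\Big(\sum_{i=1}^r\omega_iT_i\Big)=K$$
*for every $\sigma\in(0,1)$ and all positive weights $\omega_i$ with sum $1$.*

*Proof.* We show that points $y_1,\dots,y_r\in C$ must belong to $K$ if
$$y_i=\sum_{k=1}^ra_{ik}T_ky_k,\qquad a_{ik}>0,\qquad\sum_{k=1}^ra_{ik}=1\qquad(1\le i\le r). \tag{3.2}$$
This suffices. A fixed point of $\sum\omega_iT_i$ gives a constant solution of (3.2). If $y_1\in\mathrm{Fix}(W_\sigma)$, put $y_{i+1}=S_iy_i$, with indices modulo $r$. Expanding $r$ steps gives
$$\big(1-(1-\sigma)^r\big)y_i=\sum_{l=1}^r\sigma(1-\sigma)^{l-1}T_{i-l}y_{i-l},$$
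which has the form (3.2).

Apply Lemma 2.3 on $K$ to $R(p)=\max_i\|y_i-p\|$, and let $p$ be the resulting point. It is enough to prove that $R(p)=0$. Otherwise, after a translation and a dilation, we may assume that $p=0$ and $R(p)=1$.

For an index $i$ with $\|y_i\|=1$, we have
$$1\le\sum_ka_{ik}\|T_ky_k\|\le\sum_ka_{ik}\|y_k\|\le1.$$
Hence all the $y_k$ are unit vectors. By (3.2), each face $F(y_i)$ contains every $T_ky_k$, and therefore every $y_k$. So these faces coincide with a single closed face $F$. By Lemma 3.1, there is $\varepsilon\in(0,1)$ such that
$$\|y_i-z\|\le1-\varepsilon\qquad\forall z\in\varepsilon F,\quad1\le i\le r. \tag{3.3}$$

The set $D=C\cap\varepsilon F$ is bounded, closed, and convex, and it contains $\varepsilon y_1$. For $z\in D$, nonexpansiveness gives $\|T_iz\|\le\varepsilon$ and $\|T_iy_i-T_iz\|\le1-\varepsilon$. Since $T_iy_i\in F$ and
$$T_iy_i=\varepsilon\,\frac{T_iz}{\varepsilon}+(1-\varepsilon)\,\frac{T_iy_i-T_iz}{1-\varepsilon},$$
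it follows that $T_iz\in\varepsilon F$. Thus every $T_i$ maps $D$ into itself.

Consequently, $T_r\cdots T_1$ has a fixed point $p'\in D$, and $p'\in K$ by hypothesis. But $\|p'\|=\varepsilon$, and $R(p')\le1-\varepsilon$ by (3.3). This contradicts the choice of $p$. □

The next lemma constructs the counterexamples.

**Lemma 3.3.** *Let $E$ be a Banach space such that some face of $B_E$ is not closed. Let $\Theta=\bigcup_{k\ge1}\Theta_k$, where each $\Theta_k\subset(0,1)$ is compact. There are a norm-attaining functional $f$ of norm one and nonexpansive retractions $T_1,T_2$ of $E$ onto compact arcs with the following properties.*

(i) *$K=\mathrm{Fix}(T_2T_1)=\mathrm{Fix}(T_1T_2)=\{0\}$, and $(T_2T_1)^m\to0$ uniformly on $E$.*

(ii) *For $\sigma\in(0,1)$, the set $\mathrm{Fix}(W_\sigma)$ lies in $P_f$. It differs from $\{0\}$ if and only if $1/(2-\sigma)\in\Theta$.*

(iii) *For $\theta\in(0,1)$, the map $\theta T_1+(1-\theta)T_2$ has a nonzero fixed point if and only if $\theta\in\Theta$.*

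*Proof.* By Lemma 3.1, there are nonempty faces $F_0\subsetneq F_1\subsetneq\cdots$. Their union is a convex subset of the unit sphere. Separating it from the open unit ball gives a functional $f$ of norm one that equals $1$ on every $F_k$. Choose $z_0\in F_0$ and $z_k\in F_k\setminus F_{k-1}$, and put
$$P=P_f,\qquad L_k=\mathrm{span}\{z_0,\dots,z_k\},\qquad L=\bigcup_kL_k.$$

*Step 1: a vector that is neither positive nor negative modulo $L$.* First,
$$(-z_k+L_{k-1})\cap P=\emptyset\qquad(k\ge1). \tag{3.4}$$
Indeed, if $z_k\preceq\sum_{l<k}b_lz_l$, then $z_k$ is dominated by a multiple of $\bar z=k^{-1}\sum_{l<k}z_l\in F_{k-1}$. By (2.2), this would give $z_k\in F(\bar z)\subset F_{k-1}$.

Set $\varepsilon_1=1/2$. Once $\varepsilon_k>0$ is chosen, (3.4) shows that the compact set
$$H_k=\{-\varepsilon_kz_k+y:y\in L_{k-1},\ \|y\|\le k\}$$
is disjoint from the closed cone $P$. Choose
$$0<\varepsilon_{k+1}<\min\{\varepsilon_k/2,\ \operatorname{dist}(H_k,P)/4\},$$
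and define $h=\sum_{k\ge1}(-1)^k\varepsilon_k(z_k-z_0)$. We claim that
$$(ah+L)\cap P=\emptyset\qquad\forall a\ne0. \tag{3.5}$$

By scaling, we may assume that $a=\pm1$. Given $y\in L$, choose $k\ge\|y\|+2$ with $y\in L_{k-1}$ and $a(-1)^k=-1$. Then
$$ah+y=-\varepsilon_kz_k+\Big[y+\varepsilon_kz_0+a\sum_{l<k}(-1)^l\varepsilon_l(z_l-z_0)\Big]+a\sum_{l>k}(-1)^l\varepsilon_l(z_l-z_0).$$
The bracket belongs to $L_{k-1}$ and has norm at most $\|y\|+2\le k$. The last sum has norm at most $4\varepsilon_{k+1}<\operatorname{dist}(H_k,P)$. Hence $ah+y\notin P$, which proves (3.5).

*Step 2: two arcs.* Put $t_k=\sum_{l\ge k}\varepsilon_l$ and $\tau=t_1$. On $(t_{k+1},t_k]$, define
$$(g_1,g_2)=\begin{cases}(z_k,z_0)&\text{if $k$ is even},\\ (z_0,z_k)&\text{if $k$ is odd}.\end{cases}$$
Let $\gamma_i(t)=\int_0^tg_i(s)\,ds$ for $0\le t\le\tau$. Each $\gamma_i$ is nonexpansive and satisfies $f(\gamma_i(t))=t$, so it is an isometry onto a compact arc in $P$. For $0\le\theta\le1$, set
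$$c(\theta,t)=\theta\gamma_1(t)+(1-\theta)\gamma_2(t)\in P.$$
We have $\gamma_1(\tau)-\gamma_2(\tau)=h$, and $\gamma_i(\tau)-\gamma_i(t)\in L$ whenever $t>0$. Therefore $c(\theta',s)-c(\theta,t)\in(\theta'-\theta)h+L$ for $s,t>0$. By (3.5),
$$s,t>0,\quad c(\theta,t)\preceq c(\theta',s)\quad\Longrightarrow\quad\theta=\theta'. \tag{3.6}$$

*Step 3: the retractions.* The set
$$\Lambda=\big(\{0\}\times[0,\tau]\big)\cup\big([0,1]\times\{0\}\big)\cup\bigcup_{k\ge1}\big(\Theta_k\times[0,\tau/k]\big)$$
is compact. Define
$$\psi(x)=\min\{\tau,\max\{0,f(x)\}\},\qquad \varphi(x)=\max\Big\{0,\max_{(\theta',s)\in\Lambda}\big(s-\|c(\theta',s)-x\|\big)\Big\}.$$
The inner maximum is McShane's extension formula [19]. Both functions are nonexpansive from $E$ into $[0,\tau]$.

For $x=c(\theta,t)$, we have
$$s-\|c(\theta',s)-x\|\le s-f(c(\theta',s)-x)=t.$$
Equality holds exactly when $x\preceq c(\theta',s)$, and then $s\ge t$. Together with (3.6), this gives
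$$\begin{aligned}(\theta,t)\in\Lambda\quad&\Longrightarrow\quad\varphi(c(\theta,t))=t,\\ t>0,\ \theta\notin\Theta\cup\{0\}\quad&\Longrightarrow\quad\varphi(c(\theta,t))<t.\end{aligned} \tag{3.7}$$
Now define
$$T_1=\gamma_1\circ\psi,\qquad T_2=\gamma_2\circ\varphi.$$
Since $\psi(\gamma_1(t))=t$ and $\varphi(\gamma_2(t))=\varphi(c(0,t))=t$, these maps are nonexpansive retractions onto the two arcs. Both fix $0$.

*Step 4: the fixed points.* The continuous function $\chi(t)=\varphi(\gamma_1(t))$ satisfies $\chi(0)=0$ and, by (3.7), $0\le\chi(t)<t$ for $t>0$. Its iterates decrease to $0$, uniformly on $[0,\tau]$ by Dini's theorem. Since $(T_2T_1)^mx=\gamma_2(\chi^m(\psi(x)))$, we obtain $(T_2T_1)^m\to0$ uniformly. Hence $K=\mathrm{Fix}(T_2T_1)=\{0\}$. If $x=T_1T_2x$, then $T_2x\in\mathrm{Fix}(T_2T_1)$, so $x=T_10=0$. This proves (i).

For (ii), put $\theta=1/(2-\sigma)$. The system $y=S_1x$, $x=S_2y$ is equivalent to
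$$x=(1-\theta)T_1x+\theta T_2y,\qquad y=\theta T_1x+(1-\theta)T_2y. \tag{3.8}$$
For a solution, let $t=\psi(x)$ and $s=\varphi(y)$. Then $f(x)=(1-\theta)t+\theta s\in[0,\tau]$, so $t=f(x)$ and therefore $s=t$. Thus
$$x=c(1-\theta,t)\in P,\qquad y=c(\theta,t),\qquad\varphi(y)=t.$$
If $x\ne0$, then $t>0$, and (3.7) forces $\theta\in\Theta$. Conversely, if $\theta\in\Theta_k$ and $t=\tau/k$, these formulas give a nonzero solution of (3.8).

For (iii), the same application of $f$ shows that the fixed points are exactly the points $c(\theta,t)$ with $\varphi(c(\theta,t))=t$. The assertion follows from (3.7). □

We now turn to the iteration. Whenever (1.3) is considered, $E$ is uniformly smooth, $G$ satisfies (1.1), $\delta>0$, $\{\lambda_n\}$ satisfies (1.4), and the $T_i:E\to E$ are nonexpansive with $K\ne\emptyset$.

Write (1.3) as $x_{n+1}=U_{n+1}x_n$, where $U_n=(1-\sigma)I+\sigma(I-\delta\lambda_nG)T_{[n]}$, and put $\alpha=\sigma\delta\eta/2$. By Lemma 2.5(i), $U_n$ is $(1-\alpha\lambda_n)$-Lipschitzian for large $n$. For $p\in K$, we have $U_np=p-\sigma\delta\lambda_nGp$. Hence, for large $n$,
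$$\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\,2\|Gp\|/\eta\}.$$
Thus, for every $\sigma\in(0,1]$, the sequence $\{x_n\}$ is bounded and
$$x_{n+1}-S_{[n+1]}x_n\longrightarrow0. \tag{3.9}$$

**Lemma 3.4.** *Under these standing assumptions, let $r\ge1$ and $\sigma\in(0,1)$. Let $z=z(\sigma)$ be the solution of $\mathrm{VI}(G,\mathrm{Fix}(W_\sigma))$. The following are equivalent:*

(a) *$\{x_n\}$ converges strongly;*

(b) *condition (1.6) holds;*

(c) *$z\in K$.*

*In that case $x_n\to z$, and $z$ is the unique solution of $\mathrm{VI}(G,K)$.*

*Proof.* Put $\beta=1-(1-\sigma)^r$. Then $W_\sigma=(1-\beta)I+\beta N$, where
$$N=\beta^{-1}\sum_{i=1}^r\sigma(1-\sigma)^{r-i}T_iS_{i-1}\cdots S_1$$
is nonexpansive. By (3.9), $x_{(k+1)r}=(1-\beta)x_{kr}+\beta(Nx_{kr}+o(1))$. Lemma 2.1 gives $x_{(k+1)r}-x_{kr}\to0$. Using (3.9) again, we obtain
$$x_{kr}-W_\sigma x_{kr}\to0,\qquad x_{n+r}-x_n\to0. \tag{3.10}$$

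Define an $r$-periodic sequence by $c_0=z$ and $c_{n+1}=S_{[n+1]}c_n$. Put $a_n=x_n-c_n$ and $d_n=\|a_n\|$. By (3.9),
$$a_{n+1}=(1-\sigma)a_n+\sigma b_n+o(1),\qquad\text{where }\|b_n\|\le d_n. \tag{3.11}$$
Thus $d_{n+1}\le d_n+o(1)$. Since $d_{n+r}-d_n\to0$ by (3.10), it follows that $d_{n+1}-d_n\to0$. Pairing (3.11) with $j(a_{n+1})$ now gives $\langle a_n,j(a_{n+1})\rangle\ge d_n^2-o(1)$.

Along any subsequence on which $d_n\to d$, the norms of $j(a_n)$ and $j(a_{n+1})$ therefore tend to $d$, and the norm of their sum tends to $2d$. By uniform convexity of $E^*$, we conclude that $j(a_{n+1})-j(a_n)\to0$.

Write $m=r\lfloor n/r\rfloor$, so that $a_m=x_m-z$. The preceding facts, (3.10), and Lemma 2.5(ii) yield
$$d_n-d_m\to0,\qquad j(a_{n+1})-j(x_m-z)\to0,\qquad\liminf_{n\to\infty}\langle Gz,j(x_m-z)\rangle\ge0. \tag{3.12}$$

Assume (a). By (3.9), the limit is fixed by every $S_i$. It therefore lies in $K$, and (b) follows.

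Assume (b). As in [8], write $x_{n+1}=(1-\sigma)x_n+\sigma y_n$. Then $y_n=T_{[n+1]}x_n+o(1)$ and $y_{n+1}=T_{[n+1]}x_{n+1}+o(1)$. Lemma 2.1 gives $x_{n+1}-x_n\to0$ and $T_{[n+1]}x_n-x_n\to0$. By (3.12) and (1.1),
$$\langle G(T_{[n+1]}x_n),j(a_{n+1})\rangle=\langle Gx_m,j(x_m-z)\rangle+o(1)\ge\eta d_n^2-o(1).$$
Also, by (2.4),
$$d_{n+1}^2\le d_n^2-2\sigma\delta\lambda_{n+1}\langle G(T_{[n+1]}x_n),j(a_{n+1})\rangle.$$
Lemma 2.2 gives $d_n\to0$. Hence $x_{kr}\to z$, and so $x_n\to z$. Since any limit lies in $K$, (c) holds.

Assume (c). Then $c_n=z$ for all $n$, and $a_{n+1}=U_{n+1}x_n-U_{n+1}z-\sigma\delta\lambda_{n+1}Gz$. For large $n$, (2.4) gives
$$d_{n+1}^2\le(1-\alpha\lambda_{n+1})d_n^2-2\sigma\delta\lambda_{n+1}\langle Gz,j(a_{n+1})\rangle.$$
By (3.12) and Lemma 2.2, $x_n\to z$, which proves (a). Finally, $z$ solves $\mathrm{VI}(G,K)$ because $z\in K\subset\mathrm{Fix}(W_\sigma)$. □

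Our two main theorems follow.

**Theorem 3.5.** *Let $E$ be a uniformly smooth Banach space such that some face of $B_E$ is not closed. Let $r\ge2$, let $G$ satisfy (1.1), and let $A$ be an $F_\sigma$ subset of $(0,1)$, that is, a countable union of compact sets. There are nonexpansive maps $T_1,\dots,T_r:E\to E$ satisfying (1.5), with $K$ a single point $x^*$, such that the following hold for every $x_0\in E$, every $\delta>0$, and every sequence satisfying (1.4).*

(i) *If $\sigma\in A$, the sequence (1.3) does not converge, even weakly.*

(ii) *If $\sigma\in(0,1]\setminus A$, it converges strongly to $x^*$.*

*One may take $T_1,T_2$ to be retractions onto compact arcs and $T_i=I$ for $i>2$.*

*Proof.* Apply Lemma 3.3 with $\Theta=\{1/(2-\sigma):\sigma\in A\}$. Let $e$ be a unit vector with $f(e)=1$. For $s>0$, we have $j(se)=sf$, so (1.1) gives $f(G(-se))\le f(G0)-\eta s$. We can therefore choose $x^*\in E$ with
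$$f(Gx^*)<0.$$
Replace $T_i$ by $x\mapsto x^*+T_i(x-x^*)$ for $i=1,2$, and put $T_i=I$ for $i>2$. By Lemma 3.3(i), condition (1.5) holds and $K=\{x^*\}$.

Let $\sigma\in A$. By Lemma 3.3(ii), there is $y\in\mathrm{Fix}(W_\sigma)$ with $0\ne y-x^*\in P_f$. Then
$$\langle Gx^*,j(y-x^*)\rangle=\|y-x^*\|\,f(Gx^*)<0.$$
Hence $z(\sigma)\ne x^*$, and Lemma 3.4 shows that $\{x_n\}$ does not converge strongly.

Let $C$ be the closed convex hull of the ranges of $T_1$ and $T_2$. It is compact, and (3.9) gives
$$\operatorname{dist}(x_{n+r},C)\le(1-\sigma)^2\operatorname{dist}(x_n,C)+o(1).$$
Thus $\operatorname{dist}(x_n,C)\to0$, and $\{x_n\}$ is relatively compact. Weak convergence would therefore imply strong convergence. This proves (i).

If $\sigma\in(0,1)\setminus A$, then $\mathrm{Fix}(W_\sigma)=\{x^*\}$, and Lemma 3.4 applies. If $\sigma=1$, then (3.9) gives, for every $m\ge1$,
$$\limsup_{k\to\infty}\|x_{kr}-x^*\|\le\sup_{x\in E}\|(T_2T_1)^mx-x^*\|.$$
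The right-hand side tends to $0$ by Lemma 3.3(i). Hence $x_{kr}\to x^*$, and $x_n\to x^*$ by (3.9). □

**Theorem 3.6.** *Let $E$ be a uniformly smooth Banach space. Fix $r\ge2$, a map $G$ satisfying (1.1), $\delta>0$, $x_0\in E$, and a sequence satisfying (1.4). Call a family of nonexpansive maps $T_1,\dots,T_r:E\to E$ admissible if $K\ne\emptyset$ and (1.5) holds. The following are equivalent.*

(a) *Every face of $B_E$ is closed.*

(b) *For every $\sigma\in(0,1)$ and every admissible family, (1.3) converges strongly to the unique solution of $\mathrm{VI}(G,K)$.*

(c) *There is $\sigma\in(0,1)$ such that (1.3) converges weakly for every admissible family.*

*If these conditions fail, then the sets*
$$\Delta=\{\sigma\in(0,1):\text{the sequence (1.3) does not converge strongly}\}$$
*arising from admissible families are exactly the $F_\sigma$ subsets of $(0,1)$.*

*Proof.* Under (a), Lemma 3.2 with $C=E$ gives $\mathrm{Fix}(W_\sigma)=K$, and Lemma 3.4 gives (b). Clearly (b) implies (c). Theorem 3.5 with $A=(0,1)$ shows that (c) implies (a).

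If (a) fails, every $F_\sigma$ set occurs by Theorem 3.5. Conversely, for any admissible family, Lemma 3.4 gives $\Delta=\{\sigma:z(\sigma)\notin K\}$. Run (1.3) with the one-element family $\{W_\sigma\}$ and relaxation parameter $1/2$, and call the iterates $v_k(\sigma)$. Each $v_k$ is continuous in $\sigma$. Condition (c) of Lemma 3.4 is automatic for a single map, so $v_k(\sigma)\to z(\sigma)$. Since $K$ is closed,
$$\Delta=\bigcup_{m\ge1}\ \bigcap_{k\ge m}\{\sigma\in(0,1):\operatorname{dist}(v_k(\sigma),K)\ge1/m\}.$$
This is an $F_\sigma$ set. □

Both alternatives occur within the class of spaces considered in [8].

**Corollary 3.7.** *Let $E$ be uniformly smooth, and suppose that every proper face of $B_E$ is finite dimensional. Then assertion (b) of Theorem 3.6 holds. In particular, it holds in every finite-dimensional smooth space.*

*Proof.* The union of an infinite strictly increasing sequence of faces would be an infinite-dimensional face contained in the unit sphere. Apply Lemma 3.1 and Theorem 3.6. □

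**Corollary 3.8.** *Let $|\cdot|$ be the usual norm of $\ell_2$, and let $0<\varepsilon\le1/2$. There is a $2$-uniformly smooth norm with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$ whose unit ball has a nonclosed face. In this space, for every $G$ satisfying (1.1), there are two nonexpansive retractions satisfying (1.5) for which (1.3)–(1.4) converges when $\sigma=1$ and diverges for every $\sigma\in(0,1)$. For another such pair, and $\sigma\in(0,1)$, it converges if and only if $\sigma$ is irrational.*

*Proof.* Write elements of $\ell_2$ as $\xi=(\xi_k)_{k\ge0}$, and let $B_2$ be the usual unit ball. Put
$$H=\{\xi:\xi_0=0,\ |\xi_k|\le\varepsilon2^{-k}\text{ for }k\ge1\}.$$
Let $E$ be $\ell_2$ with unit ball $B_2+H$. The norm inequalities follow from $H\subset\varepsilon B_2$. The set $\{\xi\in B_E:\xi_0=1\}=e_0+H$ is a face, and so are the strictly increasing sets
$$F_m=\{\xi\in e_0+H:\xi_k=\varepsilon2^{-k}\text{ for all }k>m\}.$$
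By Lemma 3.1, some face is not closed.

To check smoothness, let $\|x\|=1$ and write $x=b+h$ with $b\in B_2$ and $h\in H$. Since $x$ is not an interior point, $|b|=1$. Hence the inner product satisfies $(x,b)\ge1/2$. For $w\perp b$, we have $x+w\in\sqrt{1+|w|^2}\,B_E$, so $\|x+w\|\le1+|w|^2/2$.

Let $|y|\le1/4$, and write $y=sx+w$ with $w\perp b$. Then $|s|\le2|y|\le1/2$ and $|w|\le4|y|$. Therefore
$$\|x\pm y\|\le1\pm s+\frac{|w|^2}{2(1\pm s)}\le1\pm s+16|y|^2.$$
It follows that $\rho_E(t)\le36t^2$ for $t\le1/6$. The same bound holds for larger $t$, since $\rho_E(t)\le t$.

Now apply Theorem 3.5 with $A=(0,1)$ and with $A=\mathbb Q\cap(0,1)$. □

The last theorem gives the corresponding characterization in arbitrary Banach spaces.

**Theorem 3.9.** *Let $E$ be a Banach space and let $r\ge2$. Fix $\sigma\in(0,1)$ and positive weights $\omega_1,\dots,\omega_r$ with sum $1$. Consider all families of $r$ nonexpansive self-maps of nonempty compact convex subsets of $E$ that satisfy (1.5). The following are equivalent:*

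(a) *every face of $B_E$ is closed;*

(b) *$\mathrm{Fix}(W_\sigma)=K$ for every such family;*

(c) *$\mathrm{Fix}(\sum\omega_iT_i)=K$ for every such family.*

*Proof.* By Schauder's theorem, such a family has $K\ne\emptyset$, and its domain satisfies the fixed point hypothesis of Lemma 3.2. Hence (a) implies (b) and (c).

If (a) fails, apply Lemma 3.3 with $\Theta=(0,1)$. Restrict $T_1,T_2$ to the compact closed convex hull of their ranges, and put $T_i=I$ for $i>2$. This family satisfies (1.5), and its domain contains all the points $c(\theta,t)$. Lemma 3.3(ii) shows that (b) fails. Lemma 3.3(iii), with $\theta=\omega_1/(\omega_1+\omega_2)$, shows that (c) fails. □

*Remark 3.10.* In uniformly smooth spaces, the two hypotheses (1.5) and (1.6) of [8, Theorem 3.7] thus have different roles. By Lemma 3.4, condition (1.6) is equivalent to strong convergence, so (1.5) can always be omitted when (1.6) is kept. By Theorem 3.6, condition (1.6) can be omitted when (1.5) is kept exactly when all faces of the unit ball are closed.

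## References

[1] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

[2] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

[3] H. K. Xu and T. H. Kim, "Convergence of hybrid steepest-descent methods for variational inequalities," *Journal of Optimization Theory and Applications*, vol. 119, pp. 185–201, 2003.

[4] C. E. Chidume, H. Zegeye, and N. Shahzad, "Convergence theorems for a common fixed point of a finite family of nonself nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2005, no. 2, pp. 233–241, 2005.

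[5] J. S. Jung, "Convergence theorems of iterative algorithms for a family of finite nonexpansive mappings," *Taiwanese Journal of Mathematics*, vol. 11, pp. 883–902, 2007.

[6] C. E. Chidume and C. O. Chidume, "Iterative approximation of fixed points of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 288–295, 2006.

[7] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

[8] C. E. Chidume, C. O. Chidume, and B. Ali, "Approximation of fixed points of nonexpansive mappings and solutions of variational inequalities," *Journal of Inequalities and Applications*, vol. 2008, Article ID 284345, 2008.

[9] R. E. Bruck Jr., "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

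[10] L. Wang, Y.-J. Chen, and R.-C. Du, "Hybrid iteration method for common fixed points of a finite family of nonexpansive mappings in Banach spaces," *Mathematical Problems in Engineering*, vol. 2009, Article ID 678519, 2009.

[11] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[12] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[13] R. Díaz Millán and V. Roshchina, "The intrinsic core and minimal faces of convex sets in general vector spaces," arXiv:2107.07730.

[14] S. Weis and M. Shirokov, "The face generated by a point, generalized affine constraints, and quantum theory," arXiv:2003.14302.

[15] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

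[16] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[17] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[18] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[19] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.
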